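\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bet}{\bm{\eta}}

\begin{document}
\title{An Inverse Theorem for Linearly Coded Computing:\\ Which Analytic Functions Can Beat Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replication protects $K$ evaluations of a function against $s$ stragglers with $K(s+1)$ workers. Lagrange codes need fewer workers for polynomials of low degree. In this paper, we determine which real-analytic functions can be computed to high accuracy with fewer workers than replication. The encoder forms scalar linear combinations of the inputs, with coefficients that do not depend on the accuracy. The workers and the decoder are arbitrary, and the decoder sees only the answers. Suppose that any $n=N-s\ge K$ of $N<K(s+1)$ workers, each sending $(p+o(1))\log_2(1/\epsilon)$ bits, give accuracy $\epsilon\to0$ on a fixed positive fraction of the batches. We prove that there are at most $d(np+1)^d$ polynomials of degree at most $d=\lfloor (n-1)/(K-1)\rfloor$ through which the function factors near almost every point, whatever the input dimension. Conversely, a Lagrange code on the same workers computes every such function. Hence, for fixed $K$ and $s$ and a rate $p$ subpolynomial in the dimension, either replication or a Lagrange code uses the least possible number of workers. The exponent $d$ cannot be lowered below $(d+1)/2$. Under uniform bounds on the derivatives, we also prove an approximate version for a small fixed worst-case error, with a threshold that is ineffective but independent of the dimension.
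\end{abstract}

\section{Introduction}
Large learning systems evaluate one function $f$ on many inputs by handing the inputs to a cluster of workers. A few slow workers, called stragglers, can then delay the whole batch. The simplest remedy gives each of the $K$ inputs to $s+1$ workers, so that any $s$ of them can be ignored. Coded computing gives each worker a combination of the inputs, with the aim of obtaining the same protection from fewer than $K(s+1)$ workers.

In \cite{lcc}, \emph{Lagrange coded computing} (LCC) is shown to do this for a polynomial of degree $d$ with $d(K-1)+s+1$ workers. Its numerical behavior over the reals is studied in \cite{fahim}. In \cite{bacc}, Jahani-Nezhad and Maddah-Ali set the goal of straggler resistance beyond polynomials. They introduce \emph{Berrut approximated coded computing} (BACC), which estimates the values of a general smooth $f$ by rational interpolation. In \cite{letcc,gcc}, smoothing splines give a mean squared error of order $s^3/N^3$ with $N$ workers and a fixed batch, and B-splines are used in \cite{bspline}. In \cite{parm}, the encoder is a plain sum, and the worker that receives the sum runs a learned \emph{parity model} in place of $f$. These works leave three basic issues open:
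\begin{enumerate}
\item The error bounds for general functions do not vanish for a fixed number of workers. They do not tell us whether a better decoder, or a better task for the workers, could remove the error.
\item The optimality results of \cite{lcc} start from a polynomial $f$ that the workers evaluate. They concern multilinear $f$ under linear encoding, and other polynomials when the decoding is linear as well.
\item Some non-polynomial functions can be coded exactly. For example, $\log\det(\X^T\X)$ is a function of a few quadratics when $\X$ has few columns. To our knowledge, no description of all such functions is available.
\end{enumerate}

In this paper, we show that for real-analytic $f$ and scalar linear encoding, examples of the last kind are the only ones. We let the workers and the decoder be arbitrary maps, and limit only the number of bits that a worker returns per bit of accuracy. Let $p^*$ be the least such rate as the error tends to zero with a fixed encoding matrix. Let $\rk_d(f)$ be the least number of polynomials of degree at most $d$ through which $f$ locally factors. For $K+s\le N<K(s+1)$, Theorem~\ref{main} states that
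\begin{align}\label{intro}
p^*\le \rk_d(f)\le d\,(np^*+1)^d,\qquad n=N-s,\quad d=\Big\lfloor\frac{n-1}{K-1}\Big\rfloor .
\end{align}
The input dimension does not appear, and $d$ is exactly the degree that LCC supports on these workers. Thus any scheme in this model that beats replication can be replaced by a Lagrange code, with no additional worker and a polynomial increase in the rate. For fixed $K$ and $s$, this determines the optimal number of workers for every family of analytic functions at subpolynomial rates (Corollary~\ref{workers}). Theorem~\ref{uniform} is a dimension-free version at a small fixed error, for functions with uniformly bounded analyticity. It also covers encoding matrices that vary with the error, in general with a larger degree.

The proof places the inputs on a grid of sums, on which each worker is blind to one coordinate. This is the number-on-the-forehead model \cite{cfl}, and counting messages on such grids is the method of \cite{bgkl,prs}. Rank conditions on derivatives as bounds on real-valued communication go back to \cite{abelson}. The new step turns the resulting dependence into structure. The values of $f$ on a minimal dependent part of the grid satisfy a closed system of ordinary differential equations along every line, and its initial data are the required polynomials. The result can be read as a nonlinear form of Fr\'echet's characterization of polynomials by finite differences \cite{frechet}. Related structure theorems concern sums of products of functions \cite{shulman} and, over finite fields and in an approximate sense, Gowers norms and higher-order VC dimension \cite{tz,tw}. In \cite{bw}, download lower bounds are proved for quadratic functions of Reed--Solomon coded data over finite fields.

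Section~\ref{pre} collects the tools that we use. Section~\ref{scheme} defines the model and gives the achievable scheme. Section~\ref{guar} contains the main results, and Section~\ref{deep} applies them to neural networks. The longer proofs are in the supplementary materials.

\subsection{Notation}
Vectors are written in lower boldface, and matrices and arrays of vectors in upper boldface. We write $[a:b]=\{a,\dots,b\}$, $[\mathbf v]_i$ for the $i$th entry of $\mathbf v$, $\mathbf e_k$ for the $k$th unit vector, and $\vol$ for Lebesgue measure. A \emph{batch} is a tuple $\X=(\x_1,\dots,\x_K)$ of vectors in $\R^m$. For $\bxi\in\R^K$ and $\y\in\R^m$, the batch $\bxi\otimes\y$ has $k$th entry $[\bxi]_k\y$. The derivative in direction $\bet$ is $D_{\bet}$. Unless stated otherwise, $\Omega\subset\R^m$ is nonempty, bounded, open and convex, and $f:\Omega\to\R$ is real-analytic. Vector-valued functions can be treated one coordinate at a time.

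\section{Preliminaries}\label{pre}
We use two standard facts.

\textbf{Fact 1.} A nonzero analytic function on a connected open set is nonzero almost everywhere. So analytic vector fields that are linearly independent at one point are independent on an open set of full measure.

\textbf{Fact 2.} Let $\Psi$ be a $C^1$ map from a bounded open set to $\R^q$, of rank $q$ almost everywhere. Then preimages of null sets are null. By absolute continuity, $\vol\mathcal Z_\nu\to0$ implies $\vol\Psi^{-1}(\mathcal Z_\nu)\to0$.

\begin{definition}[Polynomial Rank]
For $d\ge1$, $\rk_d(f)$ is the least $t$ for which there is a tuple $P=(P_1,\dots,P_t)$ of polynomials of degree at most $d$ such that almost every point of $\Omega$ has a neighborhood on which $f$ is an analytic function of $P$.
\end{definition}
\begin{remark}
The coordinates show that $\rk_d(f)\le m$. A network with $h$ neurons in its first layer has $\rk_1\le h$. A mixture of $h$ Gaussian densities has $\rk_2\le h$.
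\end{remark}
\begin{lemma}\label{span}
Let $P_1,\dots,P_t$ have degree at most $d$. If $\nabla f(\x)$ lies in the span of the $\nabla P_j(\x)$ for all $\x$ in a nonempty open set, then $\rk_d(f)\le t$.
\end{lemma}
\begin{proof}
Take a maximal subfamily $P'$ whose gradients are independent somewhere. By Fact 1 they are independent on an open set of full measure, where they span all the $\nabla P_j$. Together with $\nabla f$ they are dependent on an open set, and hence on all of $\Omega$. At a point of independence, complete $P'$ to a system of analytic coordinates. The derivatives of $f$ in the added coordinates vanish.
\end{proof}

\begin{definition}[Grid]
A \emph{$q$-grid of side $M$} is an array $\Y=(\y_{j,l})$, $j\in[1:q]$, $l\in[1:M]$, of vectors called generators. Its \emph{points} are
\begin{align}
\z_\iota=\y_{1,\iota_1}+\dots+\y_{q,\iota_q},\qquad \iota\in[1:M]^q .
\end{align}
The grids with all points in $\Omega$ form a convex open set $\mathcal G_q$. On it we define $F(\Y)=(f(\z_\iota))_\iota\in\R^{M^q}$.
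\end{definition}
Adding one vector to all the generators $\y_{1,l}$ translates every point by that vector.

\begin{theorem}[Matroid Union {\cite[Ch.~42]{schrijver}}]\label{union}
Let $\mathcal E$ be a finite family of vectors. The least number of its members left uncovered by $q$ linearly independent subfamilies is $\max_{\mathcal Y\subseteq\mathcal E}\big(|\mathcal Y|-q\dim\operatorname{span}\mathcal Y\big)$.
\end{theorem}

\subsection{An overview of Lagrange and Berrut Encoding}
Both LCC and BACC choose a curve $u$ with $u(\alpha_k)=\x_k$ and send $u(\beta_i)$ to worker $i$. In LCC, $u$ is a polynomial of degree at most $K-1$. If $P$ has degree at most $d$, then any $d(K-1)+1$ of the values $P(u(\beta_i))$ determine every $P(\x_k)$ by a fixed linear map. In BACC, $u$ is Berrut's rational interpolant.

We call an $N\times K$ matrix \emph{MDS} if any $K$ vectors chosen from its rows and $\mathbf e_1,\dots,\mathbf e_K$ are independent. When all the nodes $\alpha_k,\beta_i$ are distinct, both encoders have Cauchy matrices up to scaling of rows and columns, so both are MDS.

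\section{The Model and the Proposed Scheme}\label{scheme}
There are $K\ge2$ inputs, $N$ workers and $s<N$ stragglers. We put $n=N-s$ and $d=\lfloor(n-1)/(K-1)\rfloor$.

\begin{definition}[Scheme]
A scheme consists of a matrix $\A\in\R^{N\times K}$ with rows $\mathbf a_i$, Borel maps $g_i:\R^m\to\{0,1\}^b$, and a decoder for each set $\mathcal F$ of $n$ workers. Worker $i$ receives $\hat\x_i=\sum_k[\mathbf a_i]_k\x_k$ and returns $g_i(\hat\x_i)$. The decoder maps the answers from $\mathcal F$ to estimates of $f(\x_1),\dots,f(\x_K)$. It is \emph{$\epsilon$-accurate} on a batch if all $K$ errors are at most $\epsilon$. Every part of the scheme may depend on $f$.
\end{definition}
\begin{definition}[Rate]
Fix $\theta\in(0,1)$. A rate $p\ge0$ is \emph{achievable with $\A$} if there is a sequence of schemes with matrix $\A$, with $\epsilon\to0$ and $b\le(p+o(1))\log_2(1/\epsilon)$, in which each decoder is $\epsilon$-accurate on at least a fraction $\theta$ of the volume of $\Omega^K$. The infimum of the achievable rates over all $\A$ is $p^*(f)$.
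\end{definition}
\begin{remark}
Rate $p$ corresponds to returning $p$ real numbers at the working precision. Replication has rate $1$. Some restrictions of the above kind are needed. An unrestricted encoder could evaluate $f$ itself, and so could a decoder that knew the inputs. At rate $m$ the workers could return their inputs. We put no limit on computation, and our bounds do not depend on $\theta$.
\end{remark}

Let $n\ge K$, and let $P$ be a tuple attaining $t=\rk_d(f)$. Choose a compact set $\mathcal Z$ of points near which $f$ is an analytic function of $P$, with $(\vol\mathcal Z/\vol\Omega)^K\ge\theta$. By compactness there are $\varrho,L>0$ such that
\begin{align}\label{lip}
|f(\x)-f(\x')|\le L\|P(\x)-P(\x')\|\qquad\text{for }\x,\x'\in\mathcal Z,\ \|\x-\x'\|\le\varrho .
\end{align}
The scheme is LCC applied to $P$.\\
\textbf{Step 1.} The master sends the Lagrange combination $\hat\x_i=u(\beta_i)$ to worker $i$.\\
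\textbf{Step 2.} Worker $i$ returns $P(\hat\x_i)$ rounded with step $c\epsilon$, and $\hat\x_i$ rounded with step $c$. Here $c>0$ is a small constant independent of $\epsilon$.\\
\textbf{Step 3.} The decoder picks a batch in $\mathcal Z^K$ that agrees with the answers, if there is one, and outputs the values of $f$ on it.

\begin{proposition}\label{ach}
If $n\ge K$, then $p^*(f)\le\rk_d(f)$.
\end{proposition}
\begin{proof}
We have $b=t\log_2(1/\epsilon)+\mathcal O(1)$ and $n\ge d(K-1)+1\ge K$. By interpolation, for small $c$, two batches with the same answers satisfy $\|\x_k-\x_k'\|\le\varrho$ and $\|P(\x_k)-P(\x'_k)\|\le\epsilon/L$. By \eqref{lip}, the scheme is $\epsilon$-accurate on $\mathcal Z^K$.
\end{proof}

\section{Analytical Guarantees}\label{guar}
Except in Corollary~\ref{workers}, we assume from now on that
\begin{align}\label{range}
K+s\le N<K(s+1).
\end{align}
The first step selects the stragglers. A \emph{$q$-split} of $\A$ consists of an index $k$, disjoint and possibly empty sets of workers $\mathcal A_1,\dots,\mathcal A_q$ of total size $n$, and vectors $\bxi_1,\dots,\bxi_q\in\R^K$ such that
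\begin{align}
[\bxi_j]_k=1,\qquad \langle\mathbf a_i,\bxi_j\rangle=0\quad\text{for all } i\in\mathcal A_j .
\end{align}
Adding $\bxi_j\otimes\y$ to a batch moves $\x_k$ by $\y$, and the workers in $\mathcal A_j$ do not notice. We also define
\begin{align}
g=\Big\lceil\frac{K(s+1)}{N}\Big\rceil-1\in[1:K-1],\qquad \bar d=\Big\lfloor\frac{n-1}{g}\Big\rfloor .
\end{align}
Then $d\le\bar d\le n-1$, and $\bar d=d$ if $N>K(n-1)$.

\begin{lemma}\label{split}
Every $\A\in\R^{N\times K}$ has (a) a $(d+1)$-split, and (b) a $(\bar d+1)$-split with $\|\bxi_j\|_\infty\le1$ for all $j$.
\end{lemma}
Part (a) is close to the product Singleton bound \cite{rand} and to the combinatorial part of the converse in \cite{lcc}. In the next lemma, $n_0=n-d(K-1)\in[1:K-1]$.

\begin{lemma}\label{count}
Let $p$ be achievable with $\A$, and consider grids of side $M>np$.
\begin{enumerate}
\item[(a)] On every grid in $\mathcal G_d$, the $M^d$ vectors $\nabla f(\z_\iota)$ are linearly dependent. If $\A$ is MDS, this holds as soon as $M>d(K-1)p/(K-n_0)$.
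\item[(b)] The map $F$ has rank less than $M^{d+1}$ at every point of $\mathcal G_{d+1}$.
\end{enumerate}
\end{lemma}

The next two lemmas recover polynomials from these dependences. For a grid $\Y^*$ and a point $\x^*$, consider the Taylor forms
\begin{align}\label{taylor}
P_{\kappa,r}(\x)=\big(D_{\bet}^rf\big)(\z^*_\kappa)\Big|_{\bet=\x-\x^*},\qquad r\in[1:d],
\end{align}
where $\z^*_\kappa$ runs over the points of $\Y^*$. Each $P_{\kappa,r}$ is a homogeneous polynomial of degree $r$ in $\x-\x^*$.

\begin{lemma}\label{local}
If the vectors $\nabla f(\z_\iota)$ are dependent on every $d$-grid of side $M$ in $\mathcal G_d$, then $\rk_d(f)\le dM^d$.
\end{lemma}

We state the global version in any dimension, since Theorem~\ref{uniform} needs this.

\begin{lemma}\label{global}
Let $d\ge1$, let $\Omega$ be a nonempty convex subset of a real vector space, and let $f:\Omega\to\R$. Suppose that for every finite-dimensional subspace $W$, the set $\Omega\cap W$ is open in $W$, $f$ is analytic on it, and $F$, restricted to the $(d+1)$-grids of side $M$ with generators in $W$, has rank less than $M^{d+1}$ everywhere. Then there are such a grid $\Y^*$ and a point $\x^*\in\Omega$ for which the $dM^{d+1}$ values \eqref{taylor} determine $f(\x)$ on all of $\Omega$.
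\end{lemma}

Lemmas~\ref{split}--\ref{global} are proved in the supplementary materials.

\begin{theorem}[Inverse Theorem]\label{main}
Assume \eqref{range}. Let $f$ be real-analytic, and let $p$ be achievable with $\A$.
\begin{enumerate}
\item[(a)] We have $\rk_d(f)\le d(np+1)^d$. Consequently, \eqref{intro} holds.
\item[(b)] There are a tuple $P$ of at most $d(np+1)^{d+1}$ polynomials of degree at most $d$ and a single function $\Phi$ such that $f=\Phi\circ P$ on all of $\Omega$.
\item[(c)] If $\A$ is MDS, then $\rk_d(f)\le d\big(\frac{d(K-1)}{K-n_0}\,p+1\big)^d$. In particular, at the Lagrange threshold $n=d(K-1)+1$,
\begin{align}
\rk_d(f)\le d(dp+1)^d,
\end{align}
whatever the values of $m$, $K$ and $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M$ be the least integer allowed in Lemma~\ref{count}. Parts (a) and (c) follow from Lemmas~\ref{count}(a) and \ref{local}, with Proposition~\ref{ach} for the first inequality in \eqref{intro}. Part (b) follows from Lemmas~\ref{count}(b) and \ref{global}.
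\end{proof}

\begin{remark}
The hypothesis asks only for approximate recovery on a small fraction of the batches. By part (b), a Lagrange code with real-valued answers then recovers $f$ exactly on every batch. The theorem does not bound the cost of evaluating $\Phi$.
\end{remark}

\begin{corollary}\label{workers}
Fix $K\ge2$ and $s\ge0$. For each $m$, let $f_m$ be a nonconstant analytic function on a bounded open convex subset of $\R^m$. Let $d^*$ be the least $e\ge1$ with $\rk_e(f_m)\le m^{o(1)}$, and $d^*=\infty$ if there is none. Then the least $N$ for which $p^*(f_m)\le m^{o(1)}$ is
\begin{align}
\min\big\{K(s+1),\ d^*(K-1)+s+1\big\}.
\end{align}
The same holds with $\mathcal O(1)$ in place of $m^{o(1)}$ in both places.
\end{corollary}
\begin{proof}
Replication and Proposition~\ref{ach} attain the two terms. In the range \eqref{range}, Theorem~\ref{main}(a) gives $d\ge d^*$, that is, $n\ge d^*(K-1)+1$. If $n<K$, some $\bxi$ with an entry $[\bxi]_k=1$ is orthogonal to the rows in $\mathcal F$. The answers are then constant on each set $\{\X+\bxi\otimes\y:\y\in\R^m\}$, so accuracy confines $f(\x_k)$ there to an interval of length $2\epsilon$. By Fact 2 and Fubini's theorem, no rate is achievable.
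\end{proof}

The polynomial gap in \eqref{intro} cannot be closed, because derivatives can make the answers much shorter. The idea of returning derivatives comes from private information retrieval \cite{wy}.

\begin{proposition}\label{gap}
Let $K=2$, so that $n=d+1$. For every $0<\gamma<(d+1)/2$, there are polynomials $f$ with $\rk_d(f)$ arbitrarily large and $\rk_d(f)\ge p^*(f)^\gamma$.
\end{proposition}

Theorem~\ref{main} lets $\epsilon\to0$ with $f$ and $m$ fixed. The next result shows that, for uniformly analytic functions, the structure already appears at an error that does not depend on them. Let $\mathcal B$ be the open unit ball of any norm on $\R^m$. We call a smooth $f:\mathcal B\to\R$ \emph{$\Lambda$-analytic} if
\begin{align}\label{cauchy}
|D_{\bet_1}\cdots D_{\bet_r}f(\x)|\le\Lambda^{r+1}\,r!\,\|\bet_1\|\cdots\|\bet_r\|\qquad\text{for all } r\ge0,\ \x\in\mathcal B,\ \bet_i\in\R^m .
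\end{align}

\begin{theorem}\label{uniform}
Fix $K,N,s$ satisfying \eqref{range}, a matrix $\A$, and $\Lambda,p,\delta>0$. There is $\epsilon_0>0$ such that the following holds for every $m$, every norm and every $\Lambda$-analytic $f$. Suppose that for one $\epsilon\le\epsilon_0$, a scheme with matrix $\A$ and $b\le p\log_2(1/\epsilon)$ has all its decoders $\epsilon$-accurate on all of $\mathcal B^K$. Then
\begin{align}
\sup_{\x\in\mathcal B}|f(\x)-\Phi(P(\x))|\le\delta,
\end{align}
where $P$ consists of at most $d(np+1)^{d+1}$ polynomials of degree at most $d$, each bounded by $1$ on $\mathcal B$, and $\Phi$ is $(1/\epsilon_0)$-Lipschitz in the maximum norm. With $\bar d$ in place of $d$, one $\epsilon_0$ works for all matrices $\A$.
\end{theorem}
The proofs of Proposition~\ref{gap} and Theorem~\ref{uniform} are in the supplementary materials.

\begin{remark}
Theorem~\ref{uniform} is proved by compactness and gives no value for $\epsilon_0$. Our results concern high accuracy with a fixed number of workers, so they are consistent with the guarantees of \cite{bacc,letcc,gcc}. They do not cover nonlinear encoders, encoders with matrix coefficients, or several rounds of communication.
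\end{remark}

\section{Application in Deep Learning}\label{deep}
Consider a fully connected network with input dimension $m$, at least one hidden layer, and a scalar linear output. Let $h$ be the smaller of $m$ and the width of the first hidden layer. Let the activation $\sigma:\R\to\R$ be analytic and not a polynomial, such as the sigmoid, $\tanh$ or GELU.

\begin{corollary}
Assume \eqref{range}. For almost all weights and biases, the function $f$ computed by the network on $\Omega$ satisfies $p^*(f)\ge\lfloor h^{1/d}\rfloor/n$.
\end{corollary}
\begin{proof}
Put $M=\lfloor h^{1/d}\rfloor$. By Lemma~\ref{count}(a), it suffices that the vectors $\nabla f(\z_\iota)$ be independent on some grid in $\mathcal G_d$. They are jointly analytic in the parameters and the generators. So by Fact 1 and Fubini's theorem, one choice of parameters and one grid anywhere in $\R^m$ are enough.

First take $f_0(\x)=\sum_{i\le h}\sigma([\x]_i)$. As a scalar grid varies, the vectors $(\sigma'(z_\iota))_\iota$ span $\R^{M^d}$. Indeed, differentiating an identity $\sum_\kappa c_\kappa\sigma'(z_\kappa)\equiv0$ in $y_{1,\iota_1},\dots,y_{d,\iota_d}$ gives $c_\iota\sigma^{(d+1)}\equiv0$, so $c_\iota=0$. Choose $M^d\le h$ scalar grids that give a basis, and use them as the first $M^d$ coordinates of a grid in $\R^m$. The gradients of $f_0$ are independent on this grid, and hence on almost every grid.

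By using one neuron in each later layer, the network computes $\psi\circ f_0$ with $\psi$ analytic and nonconstant. This multiplies the gradient by a factor that is nonzero almost everywhere.
\end{proof}

Thus, for a fixed rate and large $h$, replication is optimal for almost every such network, whatever parity models and decoders are used. ReLU networks are not analytic, and the inverse theorem does not apply to them. For the simplest one, Lemma~\ref{split} and the discrepancy method of \cite{bns} give a direct bound.

\begin{proposition}\label{relu}
Assume \eqref{range}, and let $f(\x)=\sum_{i\le m}\max\{[\x]_i,0\}$ on $(-1,1)^m$. There is $c=c(K,N,s)>0$ such that, for $\Delta\ge1$, every scheme whose decoders are $\Delta$-accurate on all batches has $nb\ge cm/\Delta^2-1$.
\end{proposition}
The proof is in the supplementary materials. For comparison, replication reaches $\Delta=1$ with $b=\mathcal O(\log m)$.

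\section{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection{Proof of Lemma \ref{split}}
\begin{proof}
\textbf{Part (a).} Put $q=d+1$, so that $n\le q(K-1)$. For a subspace $W\subseteq\R^K$, let $c(W)$ be its codimension and $\omega(W)$ the number of workers whose rows lie outside it. Choose a proper subspace $W_0$ minimizing $\omega(W)/c(W)$, and call the minimum $\rho$. Taking $W=0$ shows that $\rho\le N/K$. Also, $\omega(W)\ge\rho\,c(W)$ for every $W$, including $\R^K$.

Choose $k$ with $\mathbf e_k\notin W_0$, and put $W_1=W_0+\R\mathbf e_k$. Let $\mathcal E$ be the family of the $\rho\,c(W_0)$ rows outside $W_0$, viewed in $\R^K/W_1$. Suppose that $\mathcal Y\subseteq\mathcal E$ has rank $r$ there. Then $0\le r\le K-1$, and $\mathcal Y$ and $W_1$ span a subspace of codimension $c(W_0)-r-1$. At least $\rho(c(W_0)-r-1)$ rows lie outside this subspace, and they belong to $\mathcal E\setminus\mathcal Y$. Hence $|\mathcal Y|\le\rho(r+1)$, and
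\begin{align}
|\mathcal Y|-qr\le\frac NK(r+1)-qr\le\max\Big\{\frac NK,\ N-q(K-1)\Big\}<s+1,
\end{align}
because the second expression is affine in $r$.

By Theorem~\ref{union}, all but at most $s$ members of $\mathcal E$ can be divided into $q$ classes, each independent modulo $W_1$. No class together with $W_0$ spans $\mathbf e_k$: reducing such a relation modulo $W_1$ shows that the coefficients of the class vanish, which would put $\mathbf e_k$ in $W_0$. So for each class there is $\bxi_j$, orthogonal to the class and to $W_0$, with $[\bxi_j]_k=1$. Add the workers with rows in $W_0$ to the first class, and discard workers until $n$ remain.

\textbf{Part (b).} Divide all the workers into classes of size $g$ and at most one smaller class. For each class, let $\mathbf B$ be an $r\times K$ matrix whose rows are a basis of its span, where $r\le g$. Let $\mathcal J$ be a set of $r$ columns whose determinant has the largest absolute value. By Cramer's rule, each column $k\notin\mathcal J$ is a combination of the columns in $\mathcal J$ with coefficients in $[-1,1]$. This gives $\bxi\in\ker\mathbf B$ with $[\bxi]_k=1=\|\bxi\|_\infty$.

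Call the workers of the class bad for $k$ if $k\in\mathcal J$. There are at most $Ng<K(s+1)$ bad pairs, so some $k$ has at most $s$ bad workers. Select $n$ other workers class by class, leaving the smaller class until last. This uses at most $\lceil n/g\rceil=\bar d+1$ classes.
\end{proof}

\subsection{Proof of Lemma \ref{count}}
\begin{proof}
We use classes $\mathcal A_1,\dots,\mathcal A_{d+1}$ with union $\mathcal F$, a nonempty set $\mathcal I\subseteq[1:K]$, and vectors with the following properties:
\begin{itemize}
\item for $j\le d$, $\bxi_j$ is orthogonal to the rows in $\mathcal A_j$, and $[\bxi_j]_k\ne0$ for all $k\in\mathcal I$;
\item for $k\in\mathcal I$, $\bm\zeta_k$ is orthogonal to the rows in $\mathcal A_{d+1}$, and it agrees with $\mathbf e_k$ on the coordinates in $\mathcal I$.
\end{itemize}
For general $\A$, Lemma~\ref{split}(a) provides these with $\mathcal I=\{k\}$ and $\bm\zeta_k=\bxi_{d+1}$. For the MDS statement, take any $d$ disjoint classes of size $K-1$, a last class of size $n_0$, and any $\mathcal I$ of size $K-n_0$. The vectors then exist by the MDS property. In both cases, with $n'=n-|\mathcal A_{d+1}|$, the hypothesis gives $|\mathcal I|M>n'p$.

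\textbf{Many grids are decoded correctly.} Let $q=d$ for part (a) and $q=d+1$ for part (b). Let $\mathcal S_\epsilon\subseteq\Omega^K$ be the set on which the decoder for $\mathcal F$ is $\epsilon$-accurate. Put
\begin{align}
\X_\iota=\X+\sum_{j=1}^q\bxi_j\otimes\y_{j,\iota_j},\qquad\iota\in[1:M]^q .
\end{align}
Draw the $\y_{j,l}$ independently and uniformly from the open unit ball. Draw $\X$ independently and uniformly from a fixed ball so large that $\X_\iota\in\Omega^K$ forces $\X$ to lie in it. Then $\Pr(\X_\iota\in\mathcal S_\epsilon)\ge\theta_1$ for a constant $\theta_1>0$.

Now replace each of the $q$ variables in turn by its $M$ independent copies. Each replacement raises the conditional probability, given the other variables, to the power $M$. Jensen's inequality therefore gives
\begin{align}\label{box}
\Pr\big(\X_\iota\in\mathcal S_\epsilon\text{ for all }\iota\big)\ge\theta_1^{M^q}.
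\end{align}
We show that the left side tends to zero if the claim fails. Note that the answer of a worker in $\mathcal A_j$, $j\le q$, on the batch $\X_\iota$ does not depend on $\iota_j$.

\textbf{Part (a).} Suppose that the gradients are independent on some grid. By Fact 1, this holds on almost every grid in $\mathcal G_d$. Make the linear change of variables $\X=\X'+\sum_{k\in\mathcal I}\bm\zeta_k\otimes\x_k$, where $\X'$ vanishes in the positions $\mathcal I$. Fix $\X'$ and $\Y$, and consider
\begin{align}
\Psi\big((\x_k)_{k\in\mathcal I}\big)=\Big(f\big(\x_k+\textstyle\sum_{j\le d}[\bxi_j]_k\,\y_{j,\iota_j}\big)\Big)_{k\in\mathcal I,\ \iota\in[1:M]^d}
\end{align}
on the bounded open set where all the arguments lie in $\Omega$. For each $k$, the arguments are the points of a grid that is a surjective linear function of $(\x_k,\Y)$. The Jacobian of $\Psi$ is block diagonal, and the rows of block $k$ are the gradients on that grid. So for almost every $\Y$, the map $\Psi$ has rank $|\mathcal I|M^d$ almost everywhere.

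As the $\x_k$ vary, the answers from $\mathcal A_{d+1}$ do not change. The other answers, on all the batches $\X_\iota$ together, take at most $2^{n'bM^{d-1}}$ values. On the event in \eqref{box}, $\Psi$ thus lies in a union of cubes of total volume at most
\begin{align}
2^{n'bM^{d-1}}(2\epsilon)^{|\mathcal I|M^d}\le\epsilon^{\,M^{d-1}(|\mathcal I|M-n'p)-o(1)}\longrightarrow0 .
\end{align}
By Fact 2, the volume of the corresponding set of $(\x_k)_{k\in\mathcal I}$ tends to zero. Dominated convergence over the bounded range of $(\X',\Y)$ contradicts \eqref{box}.

\textbf{Part (b).} Suppose that $F$ has rank $M^{d+1}$ somewhere, and hence almost everywhere. Fix $\X$, and put $\Psi(\Y)=(f(\x_k+\z_\iota))_\iota$. This is $F$ composed with a translation. The answers take at most $2^{nbM^d}$ values. On the event in \eqref{box}, $\Psi$ thus lies in a set of volume at most $2^{nbM^d}(2\epsilon)^{M^{d+1}}\to0$. Fact 2 and dominated convergence over $\X$ again contradict \eqref{box}.
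\end{proof}

\subsection{Proof of Lemma \ref{local}}
\begin{proof}
Write $\mathbf v=\nabla f$. Let $\mathcal C\subseteq[1:M]^d$ be minimal such that the vectors $\mathbf v(\z_\kappa)$, $\kappa\in\mathcal C$, are dependent on every grid in $\mathcal G_d$. By Fact 1, there is a ball of grids, with center $\Y^*$, on which every proper subfamily is independent. Fix $\iota_0\in\mathcal C$. On this ball there is a unique relation
\begin{align}\label{rel}
\sum_{\kappa\in\mathcal C}c_\kappa(\Y)\,\mathbf v(\z_\kappa)=0,\qquad c_{\iota_0}=1 .
\end{align}
Its coefficients are analytic by Cramer's rule. None of them vanishes, since proper subfamilies are independent.

Fix $\iota\in\mathcal C$ and $\bet\in\R^m$. Let $\partial_j$ be the derivative with respect to the generator $\y_{j,\iota_j}$ in direction $\bet$, and let $\partial_{\mathcal J}=\prod_{j\in\mathcal J}\partial_j$. The point $\z_\kappa$ depends on $\y_{j,\iota_j}$ only if $\kappa_j=\iota_j$. Applying $\partial_1\cdots\partial_d$ to \eqref{rel} gives
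\begin{align}
\sum_{\kappa\in\mathcal C}\ \sum_{\mathcal J\subseteq\{j:\kappa_j=\iota_j\}}\big(\partial_{[1:d]\setminus\mathcal J}\,c_\kappa\big)\,D_{\bet}^{|\mathcal J|}\mathbf v(\z_\kappa)=0 .
\end{align}
The only term with $|\mathcal J|=d$ is $c_\iota D^d_{\bet}\mathbf v(\z_\iota)$. Dividing by $c_\iota$, we get, for every $\iota\in\mathcal C$,
\begin{align}\label{linode}
D^d_{\bet}\mathbf v(\z_\iota)=\sum_{\kappa\in\mathcal C}\sum_{r=0}^{d-1}\lambda_{\iota\kappa r}(\Y,\bet)\,D^r_{\bet}\mathbf v(\z_\kappa),
\end{align}
with continuous \emph{scalar} coefficients $\lambda_{\iota\kappa r}$.

Let $\bet$ be so small that the translates of $\Y^*$ by $\tau\bet$, $\tau\in[0,1]$, stay in the ball. Let $\mathbf w$ be orthogonal to all $D^r_{\bet}\mathbf v(\z^*_\kappa)$ with $\kappa\in\mathcal C$ and $r<d$. By \eqref{linode}, the functions $\tau\mapsto\langle\mathbf w,\mathbf v(\z_\kappa^*+\tau\bet)\rangle$, $\kappa\in\mathcal C$, solve a homogeneous linear system of order $d$ with zero initial data. So they vanish on $[0,1]$. With $\x^*=\z^*_{\iota_0}$, it follows that
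\begin{align}
\nabla f(\x^*+\bet)\in\operatorname{span}\big\{D^{r-1}_{\bet}\nabla f(\z^*_\kappa):\kappa\in\mathcal C,\ r\in[1:d]\big\}.
\end{align}
Finally, the symmetry of higher derivatives gives $\nabla P_{\kappa,r}(\x^*+\bet)=r\,D_{\bet}^{r-1}\nabla f(\z^*_\kappa)$ for the polynomials \eqref{taylor}. Lemma~\ref{span} yields $\rk_d(f)\le d|\mathcal C|\le dM^d$.
\end{proof}

\subsection{Proof of Lemma \ref{global}}
\begin{proof}
For $\mathcal C\subseteq[1:M]^{d+1}$, let $F_{\mathcal C}=(f(\z_\kappa))_{\kappa\in\mathcal C}$. Call $\mathcal C$ \emph{free} if, for some finite-dimensional $W$, the map $F_{\mathcal C}$ on grids with generators in $W$ has rank $|\mathcal C|$ at some grid. The rank at that grid stays full when $W$ is enlarged. The whole index set is not free, so there is a minimal non-free set $\mathcal C$. By Fact 1, there are one subspace $W_0$ and one grid $\Y^*$ in it at which all proper subsets of $\mathcal C$ have full rank. Fix $\iota_0\in\mathcal C$ and put $\x^*=\z^*_{\iota_0}$.

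Let $\x,\x'\in\Omega$ give the same values in \eqref{taylor}. We work in the span $W$ of $W_0$, $\x$ and $\x'$. Near $\Y^*$, the map $F_{\mathcal C\setminus\{\iota_0\}}$ is a submersion and $F_{\mathcal C}$ has rank $|\mathcal C|-1$. Hence $f(\z_{\iota_0})$ is an analytic function of the other components. We write this as
\begin{align}\label{nonlin}
R\big(F_{\mathcal C}(\Y)\big)=0,
\end{align}
where $R$ is analytic and its partial derivative $R_{\iota_0}$ equals $1$. Every partial derivative $R_\iota$ is nonzero at $F_{\mathcal C}(\Y^*)$. Otherwise, differentiating \eqref{nonlin} would contradict the full rank of $F_{\mathcal C\setminus\{\iota\}}$.

Fix $\iota\in\mathcal C$ and $\bet\in W$. Differentiate \eqref{nonlin} once in each generator $\y_{j,\iota_j}$, $j\in[1:d+1]$, in direction $\bet$. By the chain rule, the result is a sum over the partitions of $[1:d+1]$ into blocks $\mathcal J_1,\dots,\mathcal J_e$ of the terms
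\begin{align}
R_{\kappa^1\cdots\kappa^e}(F_{\mathcal C})\prod_{a=1}^eD_{\bet}^{|\mathcal J_a|}f(\z_{\kappa^a}),
\end{align}
where $\kappa^a$ runs over the members of $\mathcal C$ that agree with $\iota$ on $\mathcal J_a$. The partition with one block gives only $R_\iota(F_{\mathcal C})D_{\bet}^{d+1}f(\z_\iota)$. All other terms involve derivatives of $f$ of order at most $d$. Therefore, for $\tau$ near $0$, the vector $\mathbf w(\tau)=(f(\z^*_\kappa+\tau\bet))_{\kappa\in\mathcal C}$ solves
\begin{align}\label{ode}
\mathbf w^{(d+1)}=H\big(\mathbf w,\mathbf w',\dots,\mathbf w^{(d)}\big).
\end{align}
Here $H$ is analytic in its first argument near $F_{\mathcal C}(\Y^*)$, polynomial in the others, and \emph{independent of $\bet$}.

For $\bet=\x-\x^*$, the initial data of \eqref{ode} are $f(\z^*_\kappa)$ and $P_{\kappa,r}(\x)$. They are the same for $\bet=\x'-\x^*$. By uniqueness,
\begin{align}
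f\big(\x^*+\tau(\x-\x^*)\big)=f\big(\x^*+\tau(\x'-\x^*)\big)
\end{align}
for small $\tau$. Both sides are analytic on $[0,1]$ because $\Omega$ is convex. Hence $f(\x)=f(\x')$.
\end{proof}

\subsection{Proof of Proposition \ref{gap}}
\begin{proof}
Let $\mu\ge2$ be even and $E=n\mu/2$. An input is a pair $\x=(\mathbf v,Q)$, where $\mathbf v\in\R^r$ and $Q$ is a polynomial of degree at most $E$ in $r$ variables, given by its coefficients. Put $f(\x)=Q(\mathbf v)$.

\textbf{Rank.} Suppose that $f=\Phi(P_1,\dots,P_t)$ on an open set, with $\deg P_j\le d$. Differentiate in one coefficient of $Q$, and then hold $Q$ fixed. This expresses every monomial in $\mathbf v$ of degree at most $E$ as a combination of the same $t$ functions $(\partial_j\Phi)\circ P$, with polynomial coefficients of degree at most $d-1$. Comparing dimensions,
\begin{align}\label{rankgap}
\rk_d(f)\ge\binom{r+E}{E}\Big/\binom{r+d-1}{d-1}.
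\end{align}

\textbf{Rate.} The Lagrange curve $(\mathbf v(z),Q_z)$ is affine in $z$. Worker $i$ returns $\mathbf v(\beta_i)$ and all partial derivatives of $Q_{\beta_i}$ of order at most $\mu$ at that point. Write
\begin{align}
Q_z(\mathbf v(\zeta))=h_0(\zeta)+z\,h_1(\zeta),\qquad\deg h_0,\deg h_1\le E .
\end{align}
The decoder learns the line $\mathbf v(\cdot)$. It therefore knows the derivatives of $h_0+\beta_ih_1$ at $\beta_i$, up to order $\mu$, for all $i\in\mathcal F$.

These data determine $(h_0,h_1)$. Indeed, suppose that they all vanish. Then $h_0h_1'-h_0'h_1$ has degree less than $2E=n\mu$ and vanishes to order at least $\mu$ at $n$ points, so it is zero. Thus $h_0+zh_1=(a+a'z)h$ for a polynomial $h$ and $(a,a')\ne(0,0)$. Then $h$ has at least $(n-1)(\mu+1)>E$ zeros with multiplicity, so $h=0$.

Hence $f(\x_k)=h_0(\alpha_k)+\alpha_kh_1(\alpha_k)$ is a polynomial in the answers, and so it is Lipschitz on bounded sets. Rounding gives $p^*(f)\le r+\binom{r+\mu}{\mu}$. As $r\to\infty$, this is of order $r^\mu$, while \eqref{rankgap} is of order $r^{E-d+1}$. Choose $\mu$ so large that $(E-d+1)/\mu>\gamma$.
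\end{proof}

\subsection{Proof of Theorem \ref{uniform}}
\begin{proof}
We only use a $(d+1)$-split with $\|\bxi_j\|_\infty\le\Xi$ for a constant $\Xi\ge1$. Lemma~\ref{split}(a) gives one for a fixed $\A$. Lemma~\ref{split}(b) gives one for every $\A$, with $\Xi=1$ and $\bar d$ in place of $d$. Let $M=\lfloor np\rfloor+1$.

Suppose that the theorem fails. Then for each $\nu\in\mathbb N$ there is a $\Lambda$-analytic $f_\nu$ on a unit ball $\mathcal B_\nu$ that has a scheme with $\epsilon_\nu\le1/\nu$, but no approximation of the stated form with a $\nu$-Lipschitz $\Phi$.

\textbf{A limit function.} Fix a nonprincipal ultrafilter on $\mathbb N$. All limits are taken along it, and ``most $\nu$'' means a set belonging to it. Let $\mathbb V$ be the vector space of norm-bounded sequences $\x=(\x_\nu)$, with $\x_\nu$ in the $\nu$th space. Define
\begin{align}
\|\x\|=\lim\|\x_\nu\|,\qquad\Omega=\{\x\in\mathbb V:\|\x\|<1\},\qquad f(\x)=\lim f_\nu(\x_\nu).
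\end{align}
Let $W\subset\mathbb V$ be finite-dimensional. The linear maps $\x\mapsto\x_\nu$ are uniformly bounded on $W$. So $\|\x_\nu\|\to\|\x\|$ uniformly on compact sets, and $\Omega\cap W$ is open in $W$. On a compact subset of $\Omega\cap W$, the functions $\x\mapsto f_\nu(\x_\nu)$ are defined for most $\nu$. By \eqref{cauchy} and equicontinuity, they converge to $f$ uniformly there, together with their derivatives of each order. The limit inherits the bounds \eqref{cauchy}, so it is analytic on $\Omega\cap W$.

\textbf{The limit satisfies the hypothesis of Lemma~\ref{global}.} Suppose that $F$ has rank $M^{d+1}$ at some grid with generators in $W$. By Fact 1, it also does so at a grid whose generators have seminorm less than $1/((d+1)\Xi)$. Let $\mathcal N$ be a compact neighborhood of this grid on which that bound persists. Put $F_\nu(\Y)=(f_\nu(\z_{\iota,\nu}))_\iota$. Since $F_\nu\to F$ in $C^1$ on $\mathcal N$, the inverse function theorem shows that $F_\nu(\mathcal N)$ contains a ball of fixed radius for most $\nu$.

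Now take the split of the $\nu$th scheme. For most $\nu$ and all $\Y\in\mathcal N$, the batch $\sum_j\bxi_j\otimes\y_{j,\iota_j,\nu}$ lies in $\mathcal B_\nu^K$ and has $k$th entry $\z_{\iota,\nu}$. The answers from $\mathcal A_j$ do not depend on $\iota_j$. Hence
\begin{align}
\vol F_\nu(\mathcal N)\le\epsilon_\nu^{-npM^d}(2\epsilon_\nu)^{M^{d+1}}\longrightarrow0,
\end{align}
which is a contradiction.

\textbf{Returning to finite $\nu$.} Take $\Y^*$ and $\x^*$ from Lemma~\ref{global}. For most $\nu$, form the polynomials \eqref{taylor} from $f_\nu$, $\Y^*_\nu$ and $\x^*_\nu$. Divide those of degree $r$ by $2^r\Lambda^{r+1}r!$, so that all are bounded by $1$ on $\mathcal B_\nu$, and call the tuple $P_\nu$. Let
\begin{align}
\gamma_\nu=\inf\big\{\|P_\nu(\x)-P_\nu(\x')\|_\infty:\ \x,\x'\in\mathcal B_\nu,\ |f_\nu(\x)-f_\nu(\x')|>\delta\big\},
\end{align}
with $\inf\emptyset=\infty$.

Suppose that $\lim\gamma_\nu=0$. Pairs that attain the infima to within $1/\nu$ define $\x,\x'\in\mathbb V$ with equal values in \eqref{taylor}. For $0<\tau<1$, the points $\x^*+\tau(\x-\x^*)$ and $\x^*+\tau(\x'-\x^*)$ lie in $\Omega$. By homogeneity they also have equal values in \eqref{taylor}, so $f$ agrees on them. Each $f_\nu$ is $\Lambda^2$-Lipschitz, so $\delta\le4\Lambda^2(1-\tau)$. This is false for $\tau$ near $1$.

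Thus $\gamma_\nu\ge\gamma$ for some $\gamma>0$ and most $\nu$. Since $|f_\nu|\le\Lambda$, with $L=2\Lambda/\gamma$ we have
\begin{align}
|f_\nu(\x)-f_\nu(\x')|\le\delta+L\|P_\nu(\x)-P_\nu(\x')\|_\infty\qquad\text{for all }\x,\x'\in\mathcal B_\nu .
\end{align}
The function $\Phi_\nu(\mathbf w)=\inf_{\x'\in\mathcal B_\nu}\big(f_\nu(\x')+L\|\mathbf w-P_\nu(\x')\|_\infty\big)$ is $L$-Lipschitz and satisfies $f_\nu-\delta\le\Phi_\nu\circ P_\nu\le f_\nu$. For such a $\nu\ge L$, this contradicts the choice of $f_\nu$.
\end{proof}

\subsection{Proof of Proposition \ref{relu}}
\begin{proof}
Take the split of Lemma~\ref{split}(b), with $q=\bar d+1$, and put $\tau=1/(q2^q)$. Let $\y_1,\dots,\y_q$ be independent and uniform on $[-\tau,\tau]^m$, and run the scheme on $\sum_j\bxi_j\otimes\y_j$. Some tuple of answers has probability at least $2^{-nb}$. Its indicator is a product $\chi_1\cdots\chi_q$ of indicators, where $\chi_j$ does not depend on $\y_j$. On this event, the phase of $\phi=\exp\big(\mathrm i f(\sum_j\y_j)/\Delta\big)$ is within $1$ of a constant. So $|\mathbb E\,\phi\chi_1\cdots\chi_q|\ge2^{-nb}\cos1\ge2^{-nb-1}$.

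The inequality of \cite{bns}, which follows from one application of the Cauchy--Schwarz inequality in each variable, states that $|\mathbb E\,\phi\chi_1\cdots\chi_q|^{2^q}$ is at most the mean of the product of $\phi$ over a random $q$-grid of side $2$, with complex conjugation at the vertices of odd parity. This mean factors over the $m$ coordinates. Let
\begin{align}
V=\sum_{\iota\in\{1,2\}^q}(-1)^{\iota_1+\dots+\iota_q}\max\{z_\iota,0\}
\end{align}
for a scalar grid with independent generators uniform on $[-\tau,\tau]$. Then $V$ is symmetric and $|V|\le1$, so
\begin{align}
2^{-(nb+1)2^q}\le\big(\mathbb E\cos(V/\Delta)\big)^m\le\exp\Big(-\frac{m\,\mathbb EV^2}{3\Delta^2}\Big).
\end{align}
At $y_{j,1}=-\tau$ and $y_{j,2}=\tau/q$, exactly one grid point is positive, so $V\ne0$. By continuity $\mathbb EV^2>0$, and this number depends only on $q$. Taking logarithms proves the claim.
\end{proof}

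\end{document}
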